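# Exact Stability Conditions and Tracking Limits for Adaptation Algorithms With Time-Invariant Gains

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptation laws that pass the instantaneous gradient through a rational filter $G$ with real coefficients are considered. Positive realness of $I+G$ is a classical sufficient condition for stability under all regressor sequences of norm at most one. It is shown to be necessary as well, for arbitrary matrix filters with integral action and at least three parameters, and for scalar filters with at least two parameters. For scalar filters with integral action, necessity persists on a tapped delay line of any length above one, even for white inputs of constant modulus. The cost of the condition in tracking performance is then determined. For slow Jakes fading in white noise, with finitely dependent regressors having a real covariance matrix, the leading term of the smallest attainable mean square error is found in closed form. It lies less than 2 dB below that of least mean squares (LMS) adaptation with a tuned step-size matrix. Without the condition, the improvement over LMS is unbounded.**

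***Index Terms*—Absolute stability, adaptive filtering, least mean squares method, positive real functions, tracking.**

## I. INTRODUCTION

Consider the estimation of a vector $h_t$ of $M$ parameters from the scalar measurements

$$y_t=\varphi_t^*h_t+v_t, \tag{1}$$

where the regressor $\varphi_t$ is known and $v_t$ is noise. An adaptation algorithm with time-invariant gains forms its one-step prediction of $h_t$ as

$$\varepsilon_t=y_t-\varphi_t^*\hat h_t,\qquad \hat h_t=\sum_{k\ge1}G_k\varphi_{t-k}\varepsilon_{t-k}. \tag{2}$$

It is specified by the filter $G(z)=\sum_{k\ge1}G_kz^{-k}$. The choice $G=\mu I/(z-1)$ gives LMS. Other choices give momentum, lead-lag and Wiener LMS algorithms.

Ahlén, Lindbom and Sternad [1] analyzed this class by separating a time-invariant loop from a time-varying feedback noise. Their examples show that a well-designed $G$ can track far better than LMS. Their sharp stability tests require independent regressors, or approximations that they verify exactly for at most two taps. Their distribution-free test, a small gain condition, appeared very conservative.

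Two questions follow. Which algorithms (2) are stable for every bounded regressor sequence? How much of the improvement over LMS can such algorithms retain?

Scale the regressors so that $\|\varphi_t\|\le1$. A sufficient condition for stability is then that

$$F(z)=I+G(z)\ \text{ is positive real.} \tag{3}$$

Conditions of this kind underlie hyperstability-based design [2], [3], and are closely related to the energy arguments of [4]. Recent work gives sufficient conditions for momentum methods by passivity [5] and under stochastic excitation [6]. Converse passivity theorems [7] do not establish the necessity of (3), since they allow a dynamic destabilizing feedback. The feedback $\varphi_t\varphi_t^*$ is memoryless and has rank one. For $M=1$, (3) is in fact not necessary.

Section III proves that (3) is necessary for every matrix filter with real coefficients and integral action when $M\ge3$. The idea is to use an integrator as an energy store. A large error in an almost unexcited direction converts a violation of passivity on average into a violation at every sample. Scalar filters with $M\ge2$ are covered by a simpler argument with rotating regressors, a device that goes back to Glover [8].

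Section IV treats finite impulse response (FIR) models, in which only one regressor element is new at each step. For scalar filters with integral action, (3) remains necessary for every $M\ge2$. A strong tone and a weak tone suffice to cause divergence. The mechanism resembles the instability of slow adaptation with unmodeled dynamics [9], except that the algorithm here supplies the offending dynamics itself.

Section V finds the best tracking performance compatible with (3) under slow Jakes fading. Finitely dependent regressors are allowed, including colored FIR regressors. In terms of the Doppler frequency $\Omega$, the usual small-gain analysis gives an error of order $\Omega^{2/3}$ for LMS, and smaller orders for higher order loops [10], [11]. We show that (3) rules out every improvement of the exponent, and we compute the optimal constant. The proof uses a series expansion of the feedback noise, as in [12], a gain-phase relation in the tradition of Bode [13], and a sum rule of the kind used in [14].

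## II. PRELIMINARIES

*Notation:* An asterisk denotes conjugate transposition, and $\operatorname{He}X=(X+X^*)/2$. The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. For $X(z)=\sum X_kz^{-k}$, put $\|X\|_2^2=\sum\|X_k\|_F^2$.

A rational matrix is *positive real* (PR) if it is analytic with nonnegative definite Hermitian part in $|z|>1$. For functions of $s$, the region is $\operatorname{Re}s>0$.

### A. Basic Assumptions

The following assumption holds throughout.

*Assumption 1:* The filter $G$ is nonzero, rational and strictly proper, with real coefficients. The signals may be complex. The regressors are *admissible*, meaning that $\|\varphi_t\|\le1$.

Any other known bound on the regressors can be absorbed into $G$.

We call $G$ *scalar* if it is a scalar function times $I$. It has *integral action* if $G(z)^{-1}\to0$ as $z\to1$. This is the condition in [1] for unbiased estimation of parameters with nonzero mean. It is equivalent to $F(z)^{-1}\to0$.

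Let $G(z)=C(zI-A)^{-1}B$ be a real minimal realization. The homogeneous part of (2) is

$$x_{t+1}=(A-B\varphi_t\varphi_t^*C)x_t. \tag{4}$$

The algorithm is *unconditionally stable* if the transition matrices of (4) are bounded, uniformly over time and over all admissible sequences.

A periodic regressor sequence is *destabilizing* if the transition matrix over one period has spectral radius above one. It is *persistently exciting* if its values span the parameter space.

### B. Learning Filter

For regressors with covariance $R=E\varphi_t\varphi_t^*$, put $Z_t=\varphi_t\varphi_t^*-R$ and

$$\mathcal L=(I+GR)^{-1}G,\qquad S=I-\mathcal LR=(I+GR)^{-1}. \tag{5}$$

Apart from a delay, $\mathcal L$ is the learning filter of [1]. When the algorithm starts from rest, the error $\tilde h_t=h_t-\hat h_t$ satisfies

$$\tilde h=Sh-\mathcal L(\varphi v)-\mathcal L(Z\tilde h). \tag{6}$$

The three terms are the lag error, the noise-induced error and the contribution of the feedback noise.

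## III. ARBITRARY BOUNDED REGRESSORS

*Theorem 1:* Suppose that either $M\ge3$ and $G$ has integral action, or $M\ge2$ and $G$ is scalar. Then the following statements are equivalent.

1. $F=I+G$ is PR.
2. There is a matrix $W>0$ such that $x_t^*Wx_t$ is nonincreasing along (4) for every admissible sequence.
3. The algorithm is unconditionally stable.
4. No real, periodic, persistently exciting admissible sequence is destabilizing.

*Proof:* See Appendix A.

For these filters, no nonquadratic Lyapunov function can therefore certify a larger stability region. The hypotheses on dimension and integral action cannot be omitted.

*Proposition 1:* There are filters for which $F$ is not PR, although the transition matrices of (4) are uniformly bounded over all real admissible sequences. Such filters exist with integral action for $M=1$ and $M=2$, and without integral action for every $M\ge2$.

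*Proof:* See Appendix B.

*Remark 1:* Real coefficients are also needed. LMS with a nonreal step size satisfying $|1-\mu|\le1$ is nonexpansive, but violates (3).

*Example 1—The Small Gain Bound:* For $R=I/2$, we have $\|Z_t\|\le1/2$ and $\mathcal L/2=(F-I)(F+I)^{-1}$. Condition (3) says that this function is analytic and contractive in $|z|>1$. Up to the boundary case, this is the small gain test applied to a two-tap Wiener LMS algorithm in [1, Example 3]. That test is conservative for independent binary data. By Theorem 1, it is exact over the class of all regressors with the same norm bound.

## IV. FIR SYSTEMS

Let the regressors now be generated by a delay line,

$$\varphi_t^*=M^{-1/2}(u_t,\dots,u_{t-M+1}),\qquad |u_t|\le1. \tag{7}$$

*Theorem 2:* Let $M\ge2$, and let $G$ be scalar with integral action. If $F$ is PR, the algorithm is unconditionally stable. Otherwise, all of the following hold for the regressors (7).

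1. Some real periodic input, consisting of a constant and at most one sinusoid, is destabilizing.
2. Equation (4) has an exponentially growing solution for some complex input of constant nonzero modulus whose time-averaged autocorrelation vanishes at every nonzero lag.
3. If $u_t$ is independent and identically distributed (i.i.d.) with support $[-1,1]$, then, for some $x_0$, all sufficiently high moments of $\|x_t\|$ grow exponentially.

*Proof:* See Appendix C.

Whiteness and constant modulus thus give no guarantee beyond (3). For the i.i.d. inputs of part 3, (3) is the exact condition for all moments of (4) to remain bounded.

The margin in (3) also has an exact meaning.

*Corollary 1:* Under the hypotheses of Theorem 1, let $F$ be PR, and put

$$\alpha=\inf_{|z|>1}\lambda_{\min}(\operatorname{He}F(z)).$$

For $h=0$ and zero initial state, the supremum over admissible regressors of the $\ell_2$ gain from $v$ to $\varepsilon$ equals $1/\alpha$, with $1/0=\infty$. Under the hypotheses of Theorem 2, the supremum over the regressors (7) is the same.

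*Proof:* We have $\alpha<1$, since $G\ne0$ and $G(\infty)=0$. Passivity of $F-\alpha I$ gives, over any initial interval,

$$\operatorname{Re}\sum\bar\varepsilon_tv_t\ge\sum\big[1-(1-\alpha)\|\varphi_t\|^2\big]|\varepsilon_t|^2\ge\alpha\sum|\varepsilon_t|^2.$$

The gain is therefore at most $1/\alpha$.

For $\alpha<\alpha'<1$, the filter $G/(1-\alpha')$ violates (3). It thus has an exponentially growing solution $x_t$ for some regressors in the relevant class. Put $\varepsilon_t=-\varphi_t^*Cx_t/(1-\alpha')$, so that $x_{t+1}=Ax_t+B\varphi_t\varepsilon_t$. The original algorithm produces this error sequence from rest when

$$v_t=\alpha'\varepsilon_t-\varphi_t^*CA^tx_0.$$

The powers of $A$ are bounded. Hence the last term is bounded, while the energy of $\varepsilon$ grows exponentially. The gain is at least $1/\alpha'$. ∎

*Example 2—Momentum and Double Integration:* Momentum LMS has $F=fI$, with

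$$f(z)=1+\frac{\mu z}{(z-1)(z-\beta)},\qquad \mu>0,\quad 0\le\beta<1.$$

Its pole at one has positive residue. On the unit circle, $\operatorname{Re}f=1-\mu(1+\beta)/(2|z-\beta|^2)$. For every delay line with $M\ge2$, the exact limit over all inputs (7) is therefore

$$\mu\le\frac{2(1-\beta)^2}{1+\beta}.$$

For $\beta=0.9$, this is about $0.0105$, whereas constant regressors permit all $\mu<3.8$.

A PR function cannot have a double pole on the unit circle. Scalar algorithms with a double integrator, as designed for integrated random walks, can consequently be destabilized at every gain.

## V. TRACKING UNDER THE STABILITY CONSTRAINT

### A. Fading Model and Feedback Noise

*Assumption 2:* Let $M\ge2$, and let $\varphi$, $h$ and $v$ be mutually independent.

- The regressors are stationary, and $R$ is real and positive definite, with eigenvalues $r_1,\dots,r_M$. For some $\nu$, the families $\{\varphi_s:s\le t\}$ and $\{\varphi_s:s>t+\nu\}$ are independent.
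- The noise is white, with zero mean and variance $\sigma_v^2>0$.
- The parameters have zero mean. For some $\sigma_h>0$ and some probability density $p$ on $[-1,1]$,

$$Eh_{t+k}h_t^*=\sigma_h^2I\int_{-1}^1e^{i\Omega kx}p(x)\,dx.$$

This covers (7) with bounded zero mean i.i.d. inputs, and with finite real moving averages of such inputs. Since $\operatorname{tr}R\le1$, every $r_j$ lies in $(0,1)$. Jakes fading corresponds to

$$p_J(x)=\frac1{\pi\sqrt{1-x^2}}.$$

The algorithm starts from rest at time zero, and the criterion is

$$P=\limsup_{t\to\infty}E\|\tilde h_t\|^2.$$

Neglecting the feedback noise in (6) gives the nominal value

$$\bar P=\sigma_h^2\|S\|_\Omega^2+\sigma_v^2\|\mathcal LR^{1/2}\|_2^2,\qquad \|X\|_\Omega^2=\int_{-1}^1\|X(e^{i\Omega x})\|_F^2\,p(x)\,dx. \tag{8}$$

In all limits below, only $\Omega$ and $G$ vary. To optimize over all filters, we need a lower bound on $P$ that is uniform in their order and structure. Part (a) of the next lemma provides it.

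*Lemma 1:* Under Assumption 2, the following hold along any sequence of pairs $(\Omega,G)$.

(a) If every $I+G$ is PR and $P\to0$, then $\bar P\le(1+o(1))P$.

(b) If $\sum_k\|\mathcal L_k\|$ is bounded and $\max_k\|\mathcal L_k\|=o(\|\mathcal L\|_2)$, then $P=(1+o(1))\bar P$.

*Proof:* See Appendix D.

### B. The Tracking Limit

Let $P^\star(\Omega)$ be the infimum of $P$ over all filters satisfying (3). For $0<r<1$, define

$$\chi(r)=\frac{(\sin\theta-\theta\cos\theta)^2}{\pi^2(1-r)^3},\qquad \theta=\arccos(2r-1). \tag{9}$$

Put also

$$\Lambda=\exp\int_{-1}^1p_J\log\frac p{p_J}\,dx,\qquad V=\int_{-1}^1x^2p\,dx.$$

For Jakes fading, $\Lambda=1$ and $V=1/2$.

*Theorem 3:* Let Assumption 2 hold with $\Lambda>0$, and let $\Omega\to0$.

1. The optimal error under (3) satisfies

$$P^\star(\Omega)\ge(3+o(1))\,\Lambda^{1/3}\sum_{j=1}^M\left(\frac{\sigma_h\sigma_v^2\,\chi(r_j)\,\Omega}{8r_j}\right)^{2/3}. \tag{10}$$

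2. For Jakes fading, equality holds in (10). It is approached by filters with integral action, which are scalar if $R$ is a multiple of $I$.

3. LMS with a suitable constant step-size matrix, scalar if $R$ is a multiple of $I$, attains

$$P_{\rm LMS}=(3+o(1))\,(4V)^{1/3}\sum_{j=1}^M\left(\frac{\sigma_h\sigma_v^2\,\Omega}{8r_j}\right)^{2/3}. \tag{11}$$

4. Without (3), $P=O(\Omega^{2n/(2n+1)})$ is attainable for every fixed integer $n\ge1$.

*Proof:* See Appendix E.

Parts 3 and 4 confirm the customary small-gain expressions under Assumption 2. They are included for comparison.

The quantity $(3\pi/8)\sqrt{\chi(r)}$ is the mean of the increasing function $t/(2\sin(t/2))$ over $[0,\theta]$, with weight $\sin(t/2)\sin t$. Hence $\chi$ decreases from $1$ to $64/(9\pi^2)$ as $r$ runs from zero to one. For Jakes fading, it follows that

$$2^{1/3}<\lim_{\Omega\to0}\frac{P_{\rm LMS}}{P^\star}<2^{1/3}\left(\frac{9\pi^2}{64}\right)^{2/3}<1.57. \tag{12}$$

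Since 2 dB exceeds a factor of $1.58$, Theorems 1–3 combine as follows.

*Corollary 2:* Under Assumption 2 with Jakes fading, let $\Omega$ be sufficiently small. Every algorithm covered by Theorem 1 whose error is at least 2 dB below $P_{\rm LMS}$ is destabilized by some admissible, persistently exciting periodic sequence. If it is scalar with integral action, it also exhibits all three instabilities of Theorem 2.

*Example 3—White Data:* For (7) with zero mean i.i.d. symbols of unit modulus, $R=I/M$. The limit in (12) is then $(2/\chi(1/M)^2)^{1/3}$.

| Number of taps $M$ | 2 | 10 | $\to\infty$ |
|---|---|---|---|
| Largest slow-fading gain over LMS under (3) | 1.61 dB | 1.19 dB | 1.00 dB |

## VI. CONCLUDING REMARKS

For the filters in Theorems 1 and 2, the positive real condition is the exact boundary of stability under arbitrary bounded data. Under slow Jakes fading, the best algorithms inside this boundary gain between 1 and 2 dB over LMS. Larger gains remain available, but their stability depends on the temporal statistics of the regressors.

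Several cases are not settled here. They include filters with complex coefficients, nonscalar two-parameter filters with complex regressors, and nonscalar filters restricted to delay lines. Theorem 3 concerns slow variations at fixed $M$, and its lower bound is proved sharp only for the Jakes spectrum.

## APPENDIX A
## PROOF OF THEOREM 1

If $F$ is PR, the discrete positive real lemma [15] provides $W>0$ such that, for all $x$ and $g$,

$$(Ax+Bg)^*W(Ax+Bg)-x^*Wx\le2\operatorname{Re}g^*(Cx+g).$$

For $g=-\varphi\varphi^*Cx$, the right-hand side is $-2(1-\|\varphi\|^2)|\varphi^*Cx|^2\le0$. Thus 1 implies 2. The implications from 2 to 3 and from 3 to 4 are immediate.

Now suppose that $F$ is not PR. It suffices to find a real periodic destabilizing sequence. Its period may be taken to be at least $M$. A small admissible perturbation then makes it persistently exciting, while the spectral radius remains above one.

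*Step 1: Constructing regressors.* Suppose that finitely many points $z_j$, none a pole of $F$, satisfy $z_j^T=\rho^T$ for some integer $T\ge1$ and some $\rho>1$. Suppose also that

$$g_t=\operatorname{Re}\sum_ja_jz_j^t,\qquad w_t=\operatorname{Re}\sum_jF(z_j)a_jz_j^t$$

satisfy

$$g_t^{\mathsf T}w_t<0,\qquad 0\le t<T. \tag{A.1}$$

Define

$$\varphi_t=\frac{g_t}{\sqrt{\|g_t\|^2-g_t^{\mathsf T}w_t}},\qquad x_t=\operatorname{Re}\sum_j(z_jI-A)^{-1}Ba_jz_j^t.$$

The regressors are admissible and have period $T$. We have $x_{t+1}=Ax_t+Bg_t$ and $Cx_t=w_t-g_t$, so $\varphi_t\varphi_t^{\mathsf T}Cx_t=-g_t$. Hence $x_t$ solves (4), with $x_{t+T}=\rho^Tx_t\ne0$. It is therefore enough to arrange (A.1).

*Step 2: Three cases.* One of the following holds.

- (a) $F$ has a pole in $|z|>1$.
- (b) There is no such pole, but $F(z_0)a=-a$ for some $|z_0|>1$ and $a\ne0$.
- (c) Neither holds, and $\operatorname{He}F$ has a negative eigenvalue on an open arc of the unit circle.

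Indeed, if (a) and (b) fail, then $Q=(F-I)(F+I)^{-1}$ is analytic in $|z|>1$, including infinity. If $\operatorname{He}F\ge0$ at all regular points of the circle, then $\|Q\|\le1$ there, and $Q$ has no poles on the circle. The maximum principle would then make $F$ PR.

In case (a), $\varphi_t=0$ is destabilizing.

If $F=fI$ and (a) fails, choose $|z|>1$ with $\operatorname{Re}f(z)<0$ and with $\arg z$ a rational multiple of $\pi$. The single mode $a=(1,i,0,\dots,0)^{\mathsf T}$ gives $g_t^{\mathsf T}w_t=|z|^{2t}\operatorname{Re}f(z)<0$. This completes the proof for scalar filters.

In case (b), suppose first that $a$ is a multiple of a real vector. Take it real and of unit norm. The constant regressor $a/\sqrt2$ gives (4) the eigenvalue $z_0$, with eigenvector $(z_0I-A)^{-1}Ba$.

Otherwise, $\operatorname{Re}(ae^{i\omega})$ never vanishes. By compactness,

$$\operatorname{Re}(ae^{i\omega})^{\mathsf T}\operatorname{Re}(F(z)ae^{i\omega})<0$$

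for all real $\omega$ and all $z$ near $z_0$. Choosing $\arg z$ to be a rational multiple of $\pi$ gives (A.1).

*Step 3: Using the integrator.* In case (c), choose on the arc a primitive root of unity $\zeta$ of large prime order $T$. Then none of $\zeta,\dots,\zeta^{T-1}$ is a pole. Choose $a$ such that

$$c_0=\tfrac12\operatorname{Re}a^*F(\zeta)a<0,$$

and put $c_2=\frac12a^{\mathsf T}F(\zeta)a$. Then

$$\operatorname{Re}(a\zeta^t)^{\mathsf T}\operatorname{Re}(F(\zeta)a\zeta^t)=c_0+\operatorname{Re}(c_2\zeta^{2t}).$$

It remains to cancel the oscillating term. Since $M\ge3$, there is a real unit vector $b$ orthogonal to $\operatorname{Re}a$ and $\operatorname{Im}a$. For $\kappa>0$, take the three modes $z_j=\rho\zeta^j$, $j=0,1,2$, with

$$a_0=\kappa^{-1}F(\rho)^{-1}b,\qquad a_1=a,\qquad a_2=-\kappa c_2b.$$

By integral action, $a_0\to0$ as $\rho\downarrow1$. For $0\le t<T$, the product $g_t^{\mathsf T}w_t$ thus tends to

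$$\big[\operatorname{Re}(a\zeta^t)-\kappa\operatorname{Re}(c_2\zeta^{2t})b\big]^{\mathsf T}\big[\kappa^{-1}b+\operatorname{Re}(F(\zeta)a\zeta^t)+O(\kappa)\big]=c_0+O(\kappa).$$

Choose first $\kappa$ small and then $\rho>1$ close to one. This gives (A.1). ∎

## APPENDIX B
## PROOF OF PROPOSITION 1

For $M=1$, take $G=1/(z^2-z)$. Its real part tends to $-3/2$ as $z\to1$ on the circle, so (3) fails. The homogeneous recursion is

$$\hat h_{t+1}=\hat h_t-|\varphi_t|^2\hat h_{t-1}.$$

The norm $\max(|\hat h_t|,|\hat h_{t-1}|,|\hat h_t-\hat h_{t-1}|)$ is nonincreasing. The filter $\operatorname{diag}(G,0,\dots,0)$ gives the example without integral action.

For $M=2$, let $J$ be the rotation by $2\pi/5$, and let $N=\operatorname{diag}(1/8,1/4)$. For $0\le\kappa\le1$, put

$$G=\frac{\Gamma}{z-1}-2NJz^{-1},\qquad \Gamma=2\big[(1+\kappa)I-N-J^{\mathsf T}NJ\big]>0.$$

Let $\zeta=e^{2\pi i/5}$ and $Ja=\zeta a\ne0$. Since $a^{\mathsf T}a=0$, direct calculation gives

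$$\operatorname{Re}a^*F(\zeta)a=-\kappa\|a\|^2,\qquad a^{\mathsf T}F(\zeta)a=-2\zeta\,\frac{\zeta+1}{\zeta-1}\,a^{\mathsf T}Na\ne0. \tag{B.1}$$

Thus (3) fails for $\kappa>0$.

Write $g_t=-\varphi_t\varphi_t^{\mathsf T}\hat h_t$. The state is $(s_t,g_{t-1})$, where $s_{t+1}=s_t+\Gamma g_t$ and $\hat h_t=s_t-2NJg_{t-1}$. Admissibility gives

$$q_t=-g_t^{\mathsf T}(\hat h_t+g_t)\ge0.$$

With $\|x\|_N^2=x^{\mathsf T}Nx$, the positive definite function $\mathcal V_t=\frac12s_t^{\mathsf T}\Gamma^{-1}s_t+\|Jg_{t-1}\|_N^2$ satisfies

$$\mathcal V_{t+1}-\mathcal V_t=\kappa\|g_t\|^2-q_t-\|g_t-Jg_{t-1}\|_N^2.$$

We claim that some $c>0$, independent of $\kappa$ and of the trajectory, satisfies

$$\sum_{t=1}^5\big(q_t+\|g_t-Jg_{t-1}\|_N^2\big)\ge c\sum_{t=0}^5\|g_t\|^2.$$

Otherwise, normalize the last sum to one and let the left-hand side tend to zero. Along a subsequence, $\kappa$ converges and $g_t\to\operatorname{Re}(a\zeta^t)$ for an eigenvector $a\ne0$ as above. The limits of $g_1$ and $g_2$ span the plane, so boundedness of $q_1$ and $q_2$ forces $s_1$ to be bounded.

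Along a further subsequence, $\hat h_t+g_t$ therefore tends to a constant plus $\operatorname{Re}(F(\zeta)a\zeta^t)$. By (B.1), the limit of $q_t$ has a nonzero Fourier coefficient at $\zeta^{2t}$. This contradicts $q_1,\dots,q_5\to0$ and proves the claim.

For $0<\kappa\le\min(c,1)$, it follows that $\mathcal V_{t+5}\le\mathcal V_t$. ∎

## APPENDIX C
## PROOF OF THEOREM 2

Sufficiency follows from Theorem 1. Suppose that $F=fI$ is not PR, and consider the cases in Step 2 of Appendix A. In case (a), a small nonzero constant input is destabilizing. In case (b), so is $u_t=1/\sqrt2$.

*Step 1: A strong and a weak tone.* In case (c), choose $\zeta=e^{i\omega}$ of large prime order $T$, with $\operatorname{Re}f(\zeta)<0$. Then $f$ is finite and nonzero at $\zeta,\dots,\zeta^{T-1}$. For small $\kappa>0$, consider either of the inputs

$$u_t=1+\kappa(\cos\omega t-1),\qquad u_t=\exp(i\kappa\cos\omega t). \tag{C.1}$$

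Let $a=M^{-1/2}(1,\dots,1)^{\mathsf T}$ and $\Pi=I-aa^*$. As $\kappa\to0$, we have $\varphi_t\to a$ and

$$\kappa^{-1}\Pi\varphi_t\to d_t=\beta(c\zeta^t+\bar c\zeta^{-t}),\qquad c=\frac{\Pi(1,\zeta^{-1},\dots,\zeta^{1-M})^{\mathsf T}}{2\sqrt M},$$

where $|\beta|=1$. Since $M\ge2$, we have $c\ne0$.

Near one, $f(z)-1\sim\gamma(z-1)^{-m}$ for some $m\ge1$. In case (c), $f$ is continuous on $(1,\infty)$, tends to one at infinity, and never equals $-1$. Hence $\gamma>0$. For $\lambda$ in a closed disk within $\operatorname{Re}\lambda>0$, the equation $1/(f(z)-1)=\kappa^2\lambda$ therefore has a solution

$$z=1+(\gamma\kappa^2\lambda)^{1/m}(1+o(1)), \tag{C.2}$$

with the principal root. For small $\kappa$, it is analytic in $\lambda$ and satisfies $|z|>1$.

We seek a homogeneous solution $\hat h_t=z^tX_t$, where $X_t$ has period $T$. Put $\eta_t=\varphi_t^*X_t$, and let a superscript $(j)$ denote the Fourier coefficient at $\zeta^{jt}$. Write $X^{(0)}=b/\kappa+\xi a$, with $b\perp a$. The equations are

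$$\begin{aligned}
X^{(j)}+(f(z\zeta^j)-1)(\varphi\eta)^{(j)}&=0,\qquad 1\le j<T,\\
\kappa^2\lambda\xi+(a^*\varphi\,\eta)^{(0)}&=0,\\
\lambda b+(\kappa^{-1}\Pi\varphi\,\eta)^{(0)}&=0.
\end{aligned} \tag{C.3}$$

This is a square linear system in $b$, $\xi$ and the $X^{(j)}$, $j\ne0$. Its coefficients are analytic in $\lambda$ and converge uniformly as $\kappa\to0$.

The limiting system gives $\xi=\eta^{(0)}=0$ and $\eta^{(j)}=(d^*b)^{(j)}/f(\zeta^j)$ for $j\ne0$. It thus reduces to $(\lambda I+Y)b=0$ on $a^\perp$, where

$$Y=\frac{cc^*}{f(\zeta^{-1})}+\frac{\bar c\,\bar c^*}{f(\zeta)},\qquad \operatorname{tr}Y=2\|c\|^2\operatorname{Re}\frac1{f(\zeta)}<0.$$

The limiting determinant is consequently a nonzero polynomial in $\lambda$ with a root in the open right half-plane. By Hurwitz's theorem, (C.3) has a nonzero solution at a nearby $\lambda$ for all small $\kappa$. By (C.2), both inputs (C.1) are destabilizing. This proves part 1.

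*Step 2: Whitening the input.* In every case, we now have a destabilizing periodic input of constant nonzero modulus. Multiply it by $e^{-i\vartheta t^2}$. The regressor becomes $e^{i\vartheta t^2}D^tD_0\varphi_t$, where

$$D=\operatorname{diag}(e^{-2i\vartheta k}),\qquad D_0=\operatorname{diag}(e^{i\vartheta k^2}),\qquad 0\le k<M.$$

Realize $G$ by $M$ copies of a scalar realization. The unitary substitution $x_t=(I\otimes D^tD_0)x_t'$ gives the original periodic recursion, with each step multiplied by $I\otimes D^{-1}$. It remains unstable for small $\vartheta$.

At lag $k\ne0$, the product $u_t\bar u_{t-k}$ of the new input is $e^{-2i\vartheta kt}$ times a periodic sequence. Its time average vanishes when $\vartheta/\pi$ is irrational. This proves part 2.

*Step 3: Independent inputs.* Let $\Phi$ be the transition matrix over one period of the input in part 1. Split the state space into the invariant subspace for eigenvalues outside the unit circle and its spectral complement. In suitable norms,

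$$\|\Phi x_+\|\ge\rho_+\|x_+\|,\qquad \|\Phi x_-\|\le\rho_-\|x_-\|,\qquad \rho_+>\max(1,\rho_-).$$

Every matrix sufficiently close to $\Phi$ preserves the cone $\|x_-\|\le\|x_+\|$. Within the cone, it expands $\|x_+\|$ by a fixed factor above one.

For a nonzero $x_0$ in the cone, we thus have $\|x_t\|\ge c_1\rho^t$, with $\rho>1$, as long as the input stays close to the periodic one. By the support assumption, this event has probability at least $c_2q^t$ for some $q>0$. Hence

$$E\|x_t\|^k\ge c_1^kc_2(q\rho^k)^t,$$

which proves part 3. ∎

## APPENDIX D
## PROOF OF LEMMA 1

Note that $EZ_t=0$ and $\|Z_t\|\le1$.

*Part (a).* Condition (3) gives

$$RS=(R^{-1}+G)^{-1},\qquad \operatorname{He}(R^{-1}+G)\ge R^{-1}-I>0. \tag{D.1}$$

Thus $S$ and $\mathcal L$ are bounded in $|z|>1$ by constants depending only on $R$.

Write $\hat h_t=\sum_{k=1}^tH_{t,k}y_{t-k}$, where

$$H_{t,k}=G_k\varphi_{t-k}-\sum_{j=1}^{k-1}G_j\varphi_{t-j}\varphi_{t-j}^*H_{t-j,k-j}. \tag{D.2}$$

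Put $n_k^2=E\|H_{t,k}\|^2$ and $\mathcal N=\sum_kn_k^2$. Define

$$X_t(z)=I-\sum_{k=1}^tH_{t,k}\varphi_{t-k}^*z^{-k}=I-\sum_{j=1}^tG_jz^{-j}\varphi_{t-j}\varphi_{t-j}^*X_{t-j}(z), \tag{D.3}$$

and let $\mathcal E=\limsup_tE\|X_t\|_\Omega^2$. Then

$$P=\sigma_h^2\mathcal E+\sigma_v^2\mathcal N.$$

In particular, $\mathcal N\to0$. By (D.2),

$$\|G_kR^{1/2}\|_F\le n_k+\sum_{j<k}\|G_j\|n_{k-j}.$$

Induction over $k$ gives $\eta=\sum_{j\le\nu}\|G_j\|\to0$.

Let $U$ and $D$ be the filters with coefficients

$$U_k=EH_{t,k}\varphi_{t-k}^*,\qquad D_k=EZ_tH_{t,k}\varphi_{t-k}^*.$$

Both sequences are square summable. Multiplying (D.2) by $\varphi_{t-k}^*$ and taking expectations gives $U=GR-G(RU+D)$. Hence

$$\mathcal LR=U+\mathcal LD. \tag{D.4}$$

Bessel's inequality gives $\|UR^{-1/2}\|_2\le\sqrt{\mathcal N}$. In (D.2), every term with coefficient $G_j$, $j>\nu$, is independent of $Z_t$. Separating the first term of (D.2) from the sum therefore gives $D=D'+D''$, with

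$$\sup_{|z|=1}\|D'(z)\|\le\eta,\qquad \|D''\|_2\le\eta\sqrt{\mathcal N}.$$

By (D.4) and the boundedness of $\mathcal L$,

$$(1-O(\eta))\|\mathcal LR^{1/2}\|_2\le(1+O(\eta))\sqrt{\mathcal N}. \tag{D.5}$$

The functions $EX_t$ and $EZ_tX_t$ are the partial sums of $I-U$ and $-D$. They converge almost everywhere on the circle along a subsequence. Only the terms $j\le\nu$ in (D.3) contribute to $EZ_tX_t$. Fatou's lemma thus gives

$$\|I-U\|_\Omega\le\sqrt{\mathcal E},\qquad \|D\|_\Omega\le\eta\sqrt{\mathcal E}.$$

Since $S=I-U-\mathcal LD$, we obtain $\|S\|_\Omega\le(1+O(\eta))\sqrt{\mathcal E}$. Together with (D.5), this proves (a).

*Part (b).* Put $m_1=\sum\|\mathcal L_k\|$ and $m_\infty=\max\|\mathcal L_k\|$. The hypotheses give $m_\infty=o(m_1)$ and

$$\vartheta=16(\nu+1)m_1m_\infty\to0.$$

Let $\xi^h=Sh$, $\xi^v=-\mathcal L(\varphi v)$ and $\mathcal T\xi=-\mathcal L(Z\xi)$. By (6),

$$\tilde h=\sum_{n\ge0}\mathcal T^n(\xi^h+\xi^v),$$

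where the sum is finite at each time. The term $n=0$ has limiting mean square $\bar P$.

For $n\ge1$, expand $E\|(\mathcal T^n\xi^h)_t\|^2$ as a sum over two decreasing chains of $n$ time indices. Each index carries one factor $Z$ and one coefficient of $\mathcal L$. A term vanishes if some index is farther than $\nu$ from all the others.

Merge the chains in decreasing order, breaking ties by a fixed rule. Call an index *close* if it is within $\nu$ of its predecessor in the merged list. A nonvanishing term has at least $n$ close indices. There are at most $4^n$ interleavings and $4^n$ patterns of close indices.

For each interleaving and pattern, sum over the indices from last to first. A close index contributes at most $(\nu+1)m_\infty$, and any other index at most $m_1$. Therefore,

$$E\|(\mathcal T^n\xi^h)_t\|^2\le\vartheta^n\sup_sE\|\xi_s^h\|^2. \tag{D.6}$$

For $\xi^v$, whiteness of $v$ adds one common last index to the two chains. Its sum contributes at most $\sigma_v^2\|\mathcal L\|_2^2$. If it is close, it contributes at most $\sigma_v^2(\nu+1)m_\infty^2$, and at least $n-1$ other indices are close. Hence, with a fixed constant $c_3$,

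$$E\|(\mathcal T^n\xi^v)_t\|^2\le c_3\big(\vartheta^n\|\mathcal L\|_2^2+\vartheta^{n-1}m_\infty^2\big). \tag{D.7}$$

For fixed $n$, a finite initial segment of $\xi^h$ contributes nothing as $t\to\infty$. In that limit, the supremum in (D.6) can thus be replaced by $\sigma_h^2\|S\|_\Omega^2$. The geometric bounds justify taking the limit term by term. Summing the square roots of (D.6) and (D.7) over $n\ge1$ gives $o(\sqrt{\bar P})$, which proves (b). ∎

## APPENDIX E
## PROOF OF THEOREM 3

Use real orthogonal coordinates in which $R$ is diagonal, and put $\delta=\Omega^{2/3}$.

*Step 1: Reduction to a scalar problem.* For (10), it suffices to consider sequences of filters satisfying (3) with $P=O(\delta)$. By Lemma 1(a), we may replace $P$ by $\bar P$.

Fix a coordinate $j$, and write $r=r_j$, $\psi=S_{jj}$ and $\ell=1-\psi$. This diagonal entry contributes

$$\sigma_h^2\|\psi\|_\Omega^2+\frac{\sigma_v^2}r\|\ell\|_2^2 \tag{E.1}$$

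to (8). The off-diagonal contributions are nonnegative.

By (D.1), $\operatorname{He}(RS)\ge(RS)^*(R^{-1}-I)(RS)$. Its diagonal gives

$$\operatorname{Re}\psi\ge(1-r)|\psi|^2,\qquad \psi(\infty)=1. \tag{E.2}$$

Put $\tau=\Omega^{5/6}$, so that $\Omega\ll\tau\ll\delta$, and define

$$d=\frac{\delta\,\psi(e^\tau)}\tau>0,\qquad N=\frac{\|\ell\|_2^2}\delta.$$

*Step 2: The lag error.* Regard $\psi$ as a PR function $\hat\psi$ of $s=(z-1)/(z+1)$. Put $w=\tan(\Omega/2)$ and $s_0=\tanh(\tau/2)$. The function

$$\frac{\log(\hat\psi(s)/s)}{\sqrt{s^2+w^2}}$$

is analytic in the right half-plane and vanishes at infinity. It has finitely many boundary singularities, each at worst an inverse square root times a logarithm. Poisson's formula therefore applies.

At $s=iy$ with $y>w$, its real part is

$$\frac{\arg\hat\psi(iy)-\pi/2}{\sqrt{y^2-w^2}}\le0.$$

By symmetry, the real part is also nonpositive for $y<-w$. Poisson's formula at $s_0$ gives

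$$\log\frac{\hat\psi(s_0)}{s_0}\le\int_{-w}^w\log\left|\frac{\hat\psi(iy)}y\right|\,\frac{s_0\sqrt{s_0^2+w^2}}{s_0^2+y^2}\,\frac{dy}{\pi\sqrt{w^2-y^2}}. \tag{E.3}$$

The weight is a probability measure. Let $p_\Omega$ be its density in the variable $x$ defined by $y=\tan(\Omega x/2)$. Since $w/s_0\to0$, we have $p_\Omega/p_J\to1$ uniformly.

Jensen's inequality, (E.3) and $\int p_J\log|x|\,dx=-\log2$ now give

$$\begin{aligned}
\|\psi\|_\Omega^2&\ge\exp\int p_\Omega\Big[\log|\psi(e^{i\Omega x})|^2+\log\frac p{p_\Omega}\Big]dx\\
&\ge(1-o(1))\,\Lambda\left(\frac{w\,\psi(e^\tau)}{2s_0}\right)^2=(1-o(1))\,\frac{\Lambda\delta d^2}4.
\end{aligned} \tag{E.4}$$

Thus $d$ and $N$ are bounded, and $\psi(e^\tau)\to0$. Pass to a subsequence along which $d$ and $N$ converge.

*Step 3: The noise error.* Put $c=1-2r$, $c_+=\max(c,0)$ and

$$Y=1-2(1-r)\psi=-c+2(1-r)\ell.$$

By (E.2), $|Y|\le1$. Write $X(\omega)=|Y(e^{i\omega})|^2$. We have $Y(\infty)=-c$ and $Y(e^\tau)\to1$.

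If $c>0$, then $Y$ has a real zero $e^u$ with $u>\tau$. Its Blaschke factor has modulus $e^{-u}$ at infinity. At $e^\tau$, the modulus is

$$\frac{\sinh((u-\tau)/2)}{\sinh((u+\tau)/2)}\le\frac{u-\tau}{u+\tau}\le e^{-2\tau/u}.$$

Parseval's identity and the Poisson–Jensen inequality, applied at infinity and at $e^\tau$, yield

$$4(1-r)^2\|\ell\|_2^2\ge\frac1{2\pi}\int_{-\pi}^\pi\Big[X-c^2-c^2\log\frac X{c^2}\Big]d\omega+2c^2u, \tag{E.5}$$

$$-\frac{\log Y(e^\tau)}\tau\ge\frac1{2\pi}\int_{-\pi}^\pi\frac{\sinh\tau}{2\tau(\cosh\tau-\cos\omega)}\log\frac1X\,d\omega+\frac2u. \tag{E.6}$$

For $c\le0$, both hold with the terms in $u$ omitted. For $c=0$, the logarithmic term in (E.5) is also omitted.

For $v\ge0$, define

$$\Theta(v)=\inf_{0<X\le1}\Big[X-c^2-c^2\log\frac X{c^2}-v\log X\Big]\ge0.$$

For $v>0$, the minimizer is $X=\min(1,c^2+v)$. Hence $\Theta(0)=0$ and $\Theta'(v)=-\log\min(1,c^2+v)$.

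Fix $\lambda>0$. Add $1/\delta$ times (E.5) to $\lambda^2\delta$ times (E.6). The terms in $u$ sum to at least $4c_+\lambda$. Substitute $\omega=\delta y$ and apply Fatou's lemma. The limits of $N$ and $d$ satisfy

$$\begin{aligned}
4(1-r)^2N+2(1-r)\lambda^2d&\ge\frac1{2\pi}\int_{-\infty}^\infty\Theta(\lambda^2/y^2)\,dy+4c_+\lambda\\
&=\frac{2\lambda}\pi\int_0^{\sqrt{1-c^2}}\log\frac1{c^2+t^2}\,dt+4c_+\lambda=2K\lambda.
\end{aligned} \tag{E.7}$$

The second line uses $t=\lambda/y$ and integration by parts. Its integral equals $2\sqrt{1-c^2}-2|c|\arccos|c|$, so that

$$K=\frac2\pi(\sin\theta-\theta\cos\theta).$$

Since (E.7) holds for every $\lambda>0$,

$$Nd\ge\frac{K^2}{8(1-r)^3}=\frac{\chi(r)}2. \tag{E.8}$$

By (E.4) and (E.8), the lower limit of (E.1), divided by $\delta$, is at least

$$\min_{d>0}\left[\frac{\sigma_h^2\Lambda d^2}4+\frac{\sigma_v^2\chi(r)}{2rd}\right]=3\Lambda^{1/3}\left(\frac{\sigma_h\sigma_v^2\chi(r)}{8r}\right)^{2/3}. \tag{E.9}$$

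Summing over the coordinates proves part 1.

For part 2, we construct a diagonal filter, one coordinate at a time. Step 4 shapes its response at frequencies of order $\delta$, and Step 5 at frequencies of order $\Omega$.

*Step 4: Approaching the noise bound.* Let $B_n$ be the Bernstein polynomials of $\min(1,t/(1-t))$ on $[0,1]$. They converge uniformly and satisfy $t\le B_n(t)\le\min(1,4t)$. Put $\lambda=\sqrt{1-c^2}$ and

$$X_n(y)=c^2+\lambda^2B_n\Big(\frac1{1+y^2}\Big)\longrightarrow\min\Big(1,c^2+\frac{\lambda^2}{y^2}\Big).$$

Let $O_n(s)$ be the stable minimum phase rational spectral factor of $X_n$ with $O_n(0)=1$. Define

$$Y_n(s)=O_n(s)\,\frac{\lambda-c_+s}{\lambda+c_+s}.$$

Then $|Y_n|\le1$ in the right half-plane, $Y_n(0)=1$ and $Y_n(\infty)=-c$. Poisson's formula, expanded at zero and at infinity, gives

$$-Y_n'(0)=\frac1{2\pi}\int\frac{\log(1/X_n)}{y^2}\,dy+\frac{2c_+}\lambda,$$

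$$\frac1{2\pi}\int|Y_n(iy)+c|^2dy=\frac1{2\pi}\int\Big[X_n-c^2-c^2\log\frac{X_n}{c^2}\Big]dy+2c_+\lambda.$$

For the second identity, we used $|Y_n+c|^2=X_n-c^2+2c\operatorname{Re}(Y_n+c)$ and

$$\frac1\pi\int\operatorname{Re}(Y_n(iy)+c)\,dy=\lim_{s\to\infty}s(Y_n(s)+c).$$

The two integrands on the right are dominated by $y^{-2}\log(1+y^2)$ and $4/(1+y^2)$. By the calculation in (E.7), the two expressions tend to $K/\lambda$ and $K\lambda$.

Fix a large $n$, and put

$$\psi_0=\frac{1-Y_n}{2(1-r)},\qquad f_0=\frac{1/\psi_0-(1-r)}r.$$

Then $f_0$ is PR, has a pole at zero, and satisfies $f_0(\infty)=1$. The numbers

$$d_0=\psi_0'(0),\qquad N_0=\frac1{2\pi}\int|1-\psi_0(iy)|^2dy$$

have a product arbitrarily close to $\chi(r)/2$.

*Step 5: Approaching the lag bound.* The function $k_0(s)=(\sqrt{s^2+1}-s)/2$ has nonnegative real part. It is continuous on the closed right half-plane, including infinity, and satisfies

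$$|ix+k_0(ix)|=\tfrac12,\qquad |x|\le1.$$

Take a Fejér mean of its power series in $(1-s)/(1+s)$, and add a small positive constant. This gives a bounded real rational approximation $k_1$ whose real part is bounded away from zero.

For $\kappa>0$, the function $k=(1/k_1+\kappa/s)^{-1}$ is rational, PR and bounded, with $k(0)=0$. As $\kappa\to0$, it converges boundedly to $k_1$ away from zero. We can therefore fix $k$ so that

$$I_k=\int_{-1}^1|ix+k(ix)|^2p_J(x)\,dx$$

is arbitrarily close to $1/4$.

*Step 6: Combining the designs.* Let $\gamma=\gamma_0\delta$ with $\gamma_0>0$ fixed, and set

$$f(z)=\frac{f_0(\xi(z)/\gamma)}{f_0(\xi(\infty)/\gamma)},\qquad \xi(z)=s+\Omega k(s/\Omega),\qquad s=2\,\frac{z-1}{z+1}.$$

As a composition of PR functions, $f$ is PR. It has a pole at one, satisfies $f(\infty)=1$, and has degree bounded independently of $\Omega$. Take $G_{jj}=f-1$.

The normalizing factor is $1+O(\delta)$. Uniformly on the circle, therefore,

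$$\psi=\frac1{1-r+rf}=(1+O(\delta))\,\psi_0(\xi/\gamma).$$

It follows that

$$|\ell(e^{i\omega})|=O\Big(\frac\gamma{\gamma+|\omega|}\Big),\qquad |\omega|\le\pi. \tag{E.10}$$

Expansion of $\psi_0$ at zero and dominated convergence give

$$\|\psi\|_\Omega^2\sim I_k\Big(\frac{d_0\Omega}\gamma\Big)^2,\qquad \|\ell\|_2^2\sim\gamma N_0.$$

By (E.10), $\max_k|\ell_k|=O(\gamma\log(1/\gamma))$. Moreover, a stable scalar filter of order $m$ satisfies [16]

$$\sum_k|\ell_k|\le(2m+1)\sup_\omega|\ell(e^{i\omega})|.$$

Lemma 1(b) thus applies. Optimizing $\gamma_0$ brings (E.1), divided by $\delta$, arbitrarily close to (E.9) with $\Lambda=1$. This proves part 2.

*Step 7: The comparison algorithms.* In each coordinate, take

$$\psi=\Big(\frac{z-1}{z-1+\gamma}\Big)^n,\qquad G_{jj}=\frac{1/\psi-1}{r},\qquad \Omega\ll\gamma\ll1.$$

Then (E.10) holds and $\|\ell\|_2^2$ is of exact order $\gamma$, so Lemma 1(b) applies.

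For $n=1$, this is LMS, with $\|\psi\|_\Omega^2\sim V\Omega^2/\gamma^2$ and $\|\ell\|_2^2\sim\gamma/2$. Optimizing $\gamma$ gives (11).

For general $n$, (E.1) is $O((\Omega/\gamma)^{2n}+\gamma)$. The choice $\gamma=\Omega^{2n/(2n+1)}$ proves part 4. ∎

## REFERENCES

[1] A. Ahlén, L. Lindbom, and M. Sternad, "Analysis of stability and performance of adaptation algorithms with time-invariant gains," *IEEE Trans. Signal Processing*, vol. 52, 2004.

[2] I. D. Landau, *Adaptive Control: The Model Reference Approach*. New York: Marcel Dekker, 1979.

[3] I. D. Landau, T.-B. Airimitoaie, B. Vau, and G. Buche, "On a general structure for adaptation/learning algorithms: Stability and performance issues," *Automatica*, vol. 156, 2023.

[4] A. H. Sayed and M. Rupp, "Error-energy bounds for adaptive gradient algorithms," *IEEE Trans. Signal Processing*, vol. 44, 1996.

[5] S. Moalemi and J. R. Forbes, "A passivity-based analysis of first-order momentum-based methods," arXiv:2608.05492, 2026.

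[6] Y. Jin, X. Zheng, and L. Guo, "Momentum LMS theory beyond stationarity: Stability, tracking, and regret," arXiv:2602.11995, 2026.

[7] S. Z. Khong and A. van der Schaft, "On the converse of the passivity and small-gain theorems for input–output maps," *Automatica*, vol. 97, 2018.

[8] J. R. Glover, "Adaptive noise canceling applied to sinusoidal interferences," *IEEE Trans. Acoust., Speech, Signal Processing*, vol. 25, 1977.

[9] B. D. Riedle and P. V. Kokotović, "A stability-instability boundary for disturbance-free slow adaptation with unmodeled dynamics," *IEEE Trans. Automat. Contr.*, vol. 30, 1985.

[10] O. Macchi, *Adaptive Processing: The Least Mean Squares Approach With Applications in Transmission*. Chichester: Wiley, 1995.

[11] L. Ros, H. Hijazi, and E. P. Simon, "Complex amplitudes tracking loop for multipath channel estimation in OFDM systems over slow to moderate fading," *Signal Processing*, vol. 97, 2014.

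[12] H. J. Butterweck, "Iterative analysis of the steady-state weight fluctuations in LMS-type adaptive filters," *IEEE Trans. Signal Processing*, vol. 47, pp. 2558–2561, 1999.

[13] H. W. Bode, *Network Analysis and Feedback Amplifier Design*. New York: Van Nostrand, 1945.

[14] R. Killip and B. Simon, "Sum rules for Jacobi matrices and their applications to spectral theory," *Ann. of Math.*, vol. 158, 2003.

[15] L. Hitz and B. D. O. Anderson, "Discrete positive-real functions and their application to system stability," *Proc. IEE*, vol. 116, 1969.

[16] S. Boyd and J. Doyle, "Comparison of peak and RMS gains for discrete-time systems," *Syst. Control Lett.*, vol. 9, 1987.
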